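\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{hip}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bf Limits to the Approximation of State-Constrained Impulsive Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\it Porto, Silva and Silva apply Euler's method to an impulsive optimal control problem whose state is confined to a ball and whose impulses have no a priori bound. Their convergence theorem supposes that the discrete minimizers converge. We show that, without a controllability hypothesis, no change of method gives unconditional convergence. Consider any procedure that uses finitely many evaluations of the data at each stage, or the exact values of any sequence of Runge--Kutta discretizations. There is a smooth planar problem, with a scalar impulse and a unique solution, on which these values fail to converge to the optimal value. This is sharp in two ways: a suitable Euler scheme always converges in dimension one, and an adaptive one has the optimal value as its upper limit in every dimension. We also prove that the finite optimal values of bilinear problems with rational data are exactly the finite upper limits of computable sequences of rationals. Hence there is a single such problem, with three impulse channels, on which no algorithm converges to the optimal value.}

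\section{Introduction}

This paper is about how much can be asked of a numerical method for impulsive optimal control. In Polak's theory of consistent approximations \cite{Polak}, a problem $(P)$ is replaced by finite dimensional problems $(P_N)$, and one proves that accumulation points of their minimizers solve $(P)$. Porto, Silva and Silva \cite{PSS} carry this theory over to impulsive systems whose state must remain in a ball. They use Euler's method on the reparametrized system and enlarge the ball slightly. Their problem puts no bound on the total variation of the control, so accumulation points need not exist, and their theorem then says nothing about the optimal values. We ask whether a better proof, or a better method, would make the values converge in all cases.

The reparametrization of impulsive systems by graph completions is developed in \cite{BR}, and Euler approximations of the trajectories are studied in \cite{WZ}. A convergent dynamic programming scheme for a reparametrized problem is given in \cite{CF}. For bounded controls, first order estimates are known for sets of trajectories \cite{DF} and, under regularity and coercivity conditions, for solutions of state-constrained problems \cite{DH}. The penalty method of \cite{NK} needs no constraint qualification, and its guarantee on the cost is one-sided: it bounds the excess over the optimal value.

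On the negative side, reachability for semigroups of matrix exponentials is undecidable \cite{OPSW}. A result of this kind excludes a procedure that stops with the right answer. It does not by itself exclude a procedure whose answers converge. Lower bounds of that stronger kind are known in spectral theory, where the Solvability Complexity Index counts the successive limits that a computation needs \cite{Hansen}, \cite{SCI}. We know of no published bound of this kind for impulsive control.

We prove that the optimal value of the problem in \cite{PSS} needs exactly two limits, except in dimension one, where one limit is enough. In the plane, with smooth data, a scalar impulse, a unique solution and a cost between $0$ and $1$, every scheme in the sense of Section \ref{s2} has a worst-case asymptotic error of at least $1/2$. This is the error of a constant guess. What can still be done, in every dimension, is to produce values whose upper limit is the optimal value, and controls which accumulate, in a weak metric, only at solutions and at some solution if there is one. For bilinear problems with rational data we determine all finite optimal values. This gives one problem on which every algorithm fails.

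The controllability hypothesis of \cite{PSS} is not imposed here, and our examples do not satisfy it. It serves there only to justify the optimality functions, and under it the optimal value no longer depends on the dynamics (Observation \ref{contr}).

Several of our tools come from elsewhere. The planar proof is an adversary argument in the manner of \cite{SCI}. The bilinear construction places an infinite computation in finite time, as Asarin and Maler do with discontinuous vector fields \cite{AM}. It forces a geometric staircase by finitely many integrals, as in the theory of finitely forcible graph limits \cite{GGKK}, \cite{CKM}, and it runs a machine on rows of doubling length, as in \cite{Robinson}. The class of real numbers that appears is studied in \cite{ZW}.

Section \ref{s2} defines approximation schemes, and Section \ref{s3} states the control problem. The Euler problems are set up in Section \ref{s4}, and the convergence results are in Section \ref{s5}. Section \ref{s6} contains the planar lower bound, Section \ref{s7} the bilinear problems and Section \ref{s8} the conclusions.

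\section{Theory of Approximation Schemes}\label{s2}

Let $\mathcal Q$ be a class of problems, each of which has among its data a map $g$ defined on $\R^n$. A smooth function is {\bf flat} on a set if it vanishes there together with all its derivatives.

\begin{definition}\label{scheme}
A map $a:\mathcal Q\to[-\infty,+\infty]$ is {\bf finitely certified} if the following holds. Whenever $a(P)<\lambda$, there are a finite set $S\subset\R^n$, an integer $k$ and $\varepsilon>0$ such that $a(\tilde P)<\lambda$ for every $\tilde P\in\mathcal Q$ obtained from $P$ by adding to $g$ a smooth map that is flat on $S$ and has $C^k$ norm at most $\varepsilon$. An {\bf approximation scheme} is any sequence $\{a_N\}$ of finitely certified maps.
\end{definition}

The following maps are finitely certified, directly from the definition.
\begin{itemize}
\item The output of a deterministic procedure that reads finitely many values of $g$ and of its derivatives. The points may be chosen adaptively, the other data may be known completely, and the values may be processed in any way, with exact arithmetic and comparisons.
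\item A map that depends continuously on $g$ in some $C^k$ norm.
\item The infimum of any family of finitely certified maps.
\end{itemize}
In particular, the exact optimal value of a Runge--Kutta discretization is finitely certified, whatever the mesh, the bounds on the controls and the relaxation of the constraints. Indeed, the feasibility and the cost of each discrete candidate involve only finitely many values of $g$.

\section{The Impulsive Optimal Control Problem}\label{s3}

The problem of \cite{PSS} is
\[\begin{array}{lll}
&\min & f^0(x(0),x(T))\\
(P)&& dx=f(x,u)\,dt+g(x)\,d\Omega,\quad t\in[0,T],\\
&& x(0)\in\mathcal C,\quad u(t)\in\bar{\mathcal U},\quad \mbox{gc}\sup_{t\in[0,T]}|x(t)|\le L.
\end{array}\]
Here $x\in\R^n$ and $|\cdot|$ is the Euclidean norm. The impulsive control $\Omega$ consists of a finite measure $\mu$ with values in a cone $K$ and of the paths followed during its atoms. The symbol gc means that the state constraint also holds along the jumps. The next assumption is in force throughout.

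\begin{hip}\label{A}
The map $f$ is affine in $u$. Its coefficients, $g$ and $f^0$ are $C^1$ and globally Lipschitz. The set $K\subset\R^q_+$ is a closed convex cone. The sets $\bar{\mathcal U}$ and $\mathcal C\subset\{|x|\le L\}$ are nonempty, compact and convex.
\end{hip}

\begin{obs}\label{contr}
In \cite{PSS} it is also assumed that every point can be reached from every point of $\mathcal C$ without leaving the ball. This can only be meant for points of the ball. The optimal value is then the minimum of $f^0$ over $\mathcal C\times\{|x|\le L\}$.
\end{obs}

\subsection{The Reparametrized Problem}

We work with the graph completion form of $(P)$, see \cite{BR}, \cite{PSS}, \cite{WZ}, which may be taken as its definition. Consider the closed convex cone
$$
\Gamma:=\{(w,wu,k):w\ge0,\ u\in\bar{\mathcal U},\ k\in K\}.
$$
Since $f$ is affine in $u$, there is a Lipschitz matrix function $G$ with $G(x)(w,wu,k)=wf(x,u)+g(x)k$. A {\bf control} is a pair $\eta=(\xi^0,v)$, where $\xi^0\in\mathcal C$ and
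$$
v=(\dot\theta,u\dot\theta,\dot\phi)\in L^\infty([0,1];\Gamma),\qquad \theta(0)=0,\quad\theta(1)=T,\quad\phi(0)=0 .
$$
Thus $\theta$ is the original time, and $\mu$ is the image of $\dot\phi\,ds$ under $\theta$. The trajectory $y^\eta$ solves
\begin{equation}\label{sys}
\dot y=G(y)v,\qquad y(0)=\xi^0 .
\end{equation}
The control is feasible if $|y^\eta|\le L$ on $[0,1]$, and its cost is $f^0(\xi^0,y^\eta(1))$. Uniqueness of solutions is understood up to a change of the parameter $s$.

We say that $\eta$ has {\bf budget} $r$ if $|v|\le r$ a.e. Let $V(r)$ be the infimum of the cost over feasible controls with budget $r$, where $\inf\emptyset=+\infty$. As $r\to\infty$, $V(r)$ decreases to the optimal value $V$ of $(P)$.

\section{Approximated Problems}\label{s4}

On the set of controls we use the metric
$$
d_0(\eta,\tilde\eta):=|\xi^0-\tilde\xi^0|+\max_{s\in[0,1]}\Big|\int_0^s(v-\tilde v)\,d\sigma\Big| .
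$$
Unlike the metric of \cite{PSS}, it does not ask for strong convergence of the derivatives. The controls with a given budget form a compact set, by the Arzel\`a--Ascoli theorem and because $\Gamma$ is closed and convex.

Let $s_k=k/N$. A {\bf step control} has $v$ equal to a constant $v_k$ on each $[s_k,s_{k+1})$. Its Euler polygon $y^\eta_N$ starts at $\xi^0$ and satisfies $\dot y^\eta_N=G(y^\eta_N(s_k))v_k$ on that interval. Let $S_N(r)$ be either the set of all step controls with budget $r$, or a finite $1/N$-dense subset of it chosen independently of $f$, $g$ and $f^0$. The approximated problem is
$$
(P_N^{r,\delta})\qquad V_N(r,\delta):=\min\{f^0(\xi^0,y_N^\eta(1)):\eta\in S_N(r),\ |y^\eta_N|\le L+\delta\mbox{ on }[0,1]\}.
$$
In \cite{PSS}, $\delta=1/N$, and the role of $r$ is played by the Lipschitz constants of the discrete graph completions. The next two lemmas are of a standard type, compare \cite{BR}, \cite{DF}. We prove them to keep track of the budget.

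\begin{lemma}\label{est}
There is a constant $C$, depending only on the data, such that for all $r\ge1$:\\
a) if $\|v\|_{L^1},\|\tilde v\|_{L^1}\le r$, then $\|y^\eta-y^{\tilde\eta}\|_\infty\le e^{Cr}d_0(\eta,\tilde\eta)$;\\
b) if $\eta$ is a step control with budget $r$, then $\|y_N^\eta-y^\eta\|_\infty\le e^{Cr}/N$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a Lipschitz constant of $G$ such that $|G(x)|\le\kappa(1+|x|)$. By Gronwall's inequality and its discrete version, $|G|\le M:=\kappa(1+L)e^{\kappa r}$ along all the trajectories and polygons in the statement.

a) With $y=y^\eta$ and $\tilde y=y^{\tilde\eta}$,
$$
y(s)-\tilde y(s)=\xi^0-\tilde\xi^0+\int_0^s(G(y)-G(\tilde y))v\,d\sigma+\int_0^sG(\tilde y)(v-\tilde v)\,d\sigma .
$$
The variation of $G(\tilde y)$ is at most $\kappa Mr$. Integration by parts therefore bounds the last term by $M(1+\kappa r)d_0(\eta,\tilde\eta)$, and Gronwall's inequality applies.

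b) On $[s_k,s_{k+1}]$ we have $|y^\eta_N(s)-y^\eta_N(s_k)|\le Mr/N$. So the polygon satisfies \eqref{sys} with a defect of at most $\kappa Mr^2/N$, and Gronwall's inequality applies again.
\end{proof}

Fix integers $r_N\ge1$ and relaxations $\delta_N$ with
\begin{equation}\label{sched}
r_N\to\infty,\qquad r_N=o(\log N),\qquad\delta_N=N^{-1/2},
\end{equation}
and write $V_N(r):=V_N(r,\delta_N)$.

\begin{lemma}\label{cons}
a) There are $\varepsilon_N\to0$ such that $V_N(r)\le V(r)+\varepsilon_N$ for all large $N$ and all $r\in[1,r_N]$.\\
b) Let $\eta_N$ be feasible for $(P_N^{r,\delta_N})$, with $r\le r_N$ depending on $N$. If $\eta_N$ converges to a control $\eta$ along a subsequence, then $\eta$ is feasible for $(P)$, and along that subsequence the discrete costs converge to the cost of $\eta$.\\
c) For fixed $r\ge1$, $V_N(r)\to V(r)$. Hence $V=\lim_{r\to\infty}\lim_{N\to\infty}V_N(r)$.
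\end{lemma}

\begin{proof}
a) Let $\eta$ be feasible with budget $r$. Averaging $v$ over the mesh intervals gives a step control with budget $r$ at distance at most $2r/N$. So some element of $S_N(r)$ is within $(2r+1)/N$ of $\eta$. By Lemma \ref{est}, its polygon is within $(2r_N+2)e^{Cr_N}/N=N^{-1+o(1)}$ of $y^\eta$. This is less than $\delta_N$ for large $N$, and $f^0$ is Lipschitz.

b) Along the subsequence, $\phi_N(1)$ is bounded. Since $K\subset\R^q_+$ and $\bar{\mathcal U}$ is compact, $\|v_N\|_{L^1}$ is bounded too. Lemma \ref{est} gives $y^{\eta_N}\to y^\eta$ and $y^{\eta_N}_N-y^{\eta_N}\to0$ uniformly.

c) The upper bound follows from a). The lower bound follows from b) and compactness.
\end{proof}

\section{Convergent Approximations}\label{s5}

Two successive limits are always enough, by Lemma \ref{cons}. We now give two cases in which one limit is enough.

\begin{theorem}\label{one}
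Suppose that Assumption \ref{A} and \eqref{sched} hold. Then $V_N(r_N)\to V$ in each of the following cases:\\
a) $L$ lies outside a countable set, which depends on the other data;\\
b) $n=1$.
\end{theorem}

\begin{proof}
By Lemma \ref{cons} a), $\limsup V_N(r_N)\le V$. For the opposite inequality we may suppose that $\liminf V_N(r_N)<\infty$. Pass to a subsequence that realizes this lower limit, take discrete minimizers $\eta_N$, and let $y_N:=y^{\eta_N}$ be their exact trajectories. By Lemma \ref{est} b), $|y_N|\le L+2\delta_N$ for large $N$. We may suppose that $(y_N(0),y_N(1))\to(\xi,\xi')$. The lower limit is then $f^0(\xi,\xi')$, and we must show that $V\le f^0(\xi,\xi')$.

a) Keep the other data fixed and let $V^{L'}$ be the optimal value for the radius $L'$. We have $V^{L'}\le f^0(\xi,\xi')$ for every $L'>L$. A monotone function is right continuous outside a countable set, and the claim follows.

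b) Let $O_N:=\{s:|y_N(s)|>L\}$ and $\tau_N:=\int_{O_N}\dot\theta_N\,ds$. Let $\tilde y_N$ be the truncation of $y_N$ to $[-L,L]$, and let $J_N$ be its range. Then $\tilde y_N$ solves \eqref{sys} with $v_N$ replaced by $0$ on $O_N$. It starts in $\mathcal C$, satisfies the state constraint, and its endpoints converge to $(\xi,\xi')$. Its only defect is that it lasts $T-\tau_N$ units of time.

Call $x$ a rest point if $0$ belongs to the interval $F(x):=f(x,\bar{\mathcal U})+g(x)K$. If $J_N$ contains a rest point, we insert there a pause of duration $\tau_N$ and obtain a feasible control with the same endpoints. If this happens for infinitely many $N$, we are done.

Otherwise, for large $N$ and $x\in J_N$, all elements of $F(x)$ have the sign of $f(x,u_0)$, where $u_0\in\bar{\mathcal U}$ is fixed. By continuity this sign is constant on $J_N$. After passing to a subsequence, and changing $x$ into $-x$ if needed, it is positive. As $K$ is a cone,
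\begin{equation}\label{pos}
p(x):=\min_{u\in\bar{\mathcal U}}f(x,u)>0,\qquad g(x)k\ge0\qquad(x\in J_N,\ k\in K).
\end{equation}
So $\tilde y_N$ is nondecreasing and $J_N=[\tilde y_N(0),\tilde y_N(1)]$.

We claim that $\tau_N\to0$. If the set $\{y_N>L\}$ is nonempty, then \eqref{pos} holds at $x=L$. For large $N$ this gives, a.e.\ on that set,
$$
\dot y_N\ge\tfrac12p(L)\dot\theta_N-C'\delta_Nr_N ,
$$
with $C'$ independent of $N$. The integral of $\dot y_N$ over the set is $(y_N(1)-L)^+\le2\delta_N$. So the time spent there is $O(\delta_Nr_N)$, which tends to $0$. The same inequality, with $p(-L)$, holds on $\{y_N<-L\}$, over which the integral of $\dot y_N$ is nonpositive. This proves the claim.

The function $p$ is Lipschitz. By measurable selection, the solutions of $\dot x=p(x)$ are trajectories without impulses, which we call slow. A slow trajectory crosses $J_N$ in time $T_N:=\int_{J_N}dx/p(x)$, and $T_N\ge T-\tau_N$ by \eqref{pos}.

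Suppose $T_N\ge T$ for infinitely many $N$. Follow $\tilde y_N$ up to a parameter $s$, and then move slowly to $\tilde y_N(1)$. The total duration is continuous in $s$. It equals $T_N$ for $s=0$ and $T-\tau_N$ for $s=1$, so it equals $T$ for some $s$. We get a feasible control with the endpoints of $\tilde y_N$, and we are done.

In the remaining case $T_N\to T$. By continuous dependence, the slow trajectory from $\xi$ stays in $[-L,L]$ during $[0,T]$ and ends at $\xi'$. Again $V\le f^0(\xi,\xi')$.
\end{proof}

The growth allowed for the budget in case a) cannot be increased, even when the state constraint is never active.

\begin{prop}\label{log}
Let $S_N(r)$ contain all step controls with budget $r$, and let $r'_N$ satisfy $\limsup r'_N/\log N>0$. There are smooth planar data such that, for every $L\ge3$ and all $\delta'_N\ge0$, we have $V=0$ and $\liminf V_N(r'_N,\delta'_N)\le-1$.
\end{prop}

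\begin{proof}
Choose $c>0$ with $r'_N\ge1+c\log N$ for infinitely many $N$. Put $\lambda=3/c$ and $w=x_2-x_1^2$. Take $T=1$, $K=\R_+$, $\mathcal C=\{(1,1)\}$, $f=0$, and
$$
g=(-x_1,\ \lambda w-2x_1^2),\qquad f^0=w(x(T)),
$$
both cut off outside the ball of radius $4$. Along trajectories $\dot w=\lambda w\dot\phi$, so $w\equiv0$ and $V=0$.

Euler steps with $\dot\theta=1$ and impulse increment $\tau=c\log N/N$ give
$$
x_{1,k+1}=(1-\tau)x_{1,k},\qquad w_{k+1}=(1+\lambda\tau)w_k-\tau^2x_{1,k}^2 .
$$
Hence $w_k\le-\tau^2(1+\lambda\tau)^{k-1}$ for $k\geq1$, and $\tau^2(1+\lambda\tau)^{N-1}\to\infty$. For large $N$ there is a first $k\le N$ with $w_k\le-1$, and then $w_k\ge-2$. We switch the impulse off at that step. The polygon stays in the ball of radius $3$ and has cost at most $-1$.
\end{proof}

For a general problem we let the computed values select a budget $\hat r_N\le r_N$. The rule uses a familiar device of computability theory \cite{Soare}: a statement is tested in such a way that it passes infinitely often when it is true.

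Enumerate the rationals as $\lambda_1,\lambda_2,\dots$. For each $i\ge1$ keep a counter $m_i$, initially equal to $i$. At stage $N$, let $2^{i-1}$ be the largest power of $2$ that divides $N$, and let $m=m_i$. If $m\le r_N$, perform test $i$:
\begin{itemize}
\item for $i=2j$, the test passes if $V_N(m)>\lambda_j$, and then $\hat r_N:=m$;
\item for $i=2j-1$, the test passes if $V_N(j)\le V_N(m)+1/m$, and then $\hat r_N:=j$.
\end{itemize}
If the test passes, increase $m_i$ by one. If it fails or is not performed, put $\hat r_N:=r_N$.

\begin{theorem}\label{adapt}
Suppose that Assumption \ref{A} and \eqref{sched} hold. Let $a_N:=V_N(\hat r_N)$, and let $\eta_N$ be a corresponding minimizer when $a_N<\infty$. Then:\\
a) $\limsup a_N=V$;\\
b) every control that is a $d_0$-accumulation point of $\{\eta_N\}$ solves $(P)$;\\
c) if $(P)$ has a solution, then $\{\eta_N\}$ has such an accumulation point.\\
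If the sets $S_N(r)$ are finite, then $\{a_N\}$ is an approximation scheme.
\end{theorem}

\begin{proof}
a) Put $m(N):=m$ if a test passes at stage $N$, and $m(N):=r_N$ otherwise. A given $m$ occurs in a passed test at most once for each $i\le m$, and never for $i>m$. So $m(N)\to\infty$. By the rule and Lemma \ref{cons} a), for large $N$,
$$
a_N\le V_N(m(N))+1/m(N)\le V(m(N))+\varepsilon_N+1/m(N).
$$
The right side tends to $V$.

Now let $\lambda_j<V$. If test $2j$ passed only finitely often, its counter would remain at some value $m$. But $V_N(m)\to V(m)\ge V>\lambda_j$, so it would pass again. Hence $a_N>\lambda_j$ infinitely often.

b) This follows from a) and Lemma \ref{cons} b).

c) There is an integer $j$ with $V(j)=V<\infty$. For each fixed $m\ge j$ we have $V_N(j)-V_N(m)\to0$. As above, test $2j-1$ passes infinitely often. At those stages $\eta_N$ has budget $j$, and such controls form a compact set.

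With finite sets $S_N(r)$, the first $N$ stages read only finitely many values of $g$.
\end{proof}

\section{Lower Bounds on Approximation Errors}\label{s6}

We show that the upper limit in Theorem \ref{adapt} cannot be replaced by a limit, or by a lower limit, for any scheme.

Take $n=2$, $K=\R_+$, $T=1$, $L=4$ and no ordinary control. On the region $|\omega|<2$, $|h|<3$ use the polar coordinates $x=(4+h)(\cos\omega,\sin\omega)$. The state constraint reads $h\le0$. Let $\mathcal B$ be the set of smooth functions $\beta:\R\to[0,1]$ that vanish outside $(0,1)$. Fix a smooth function $c:\R\to[0,1]$ with $c=0$ on $[0,1/3]$ and $c(1)=1$.

For $\beta\in\mathcal B$, the problem $(P_\beta)$ has initial state $(\omega,h)=(1,-2)$, cost $c(\omega(T))$, and vector fields
$$
f=(1+\omega)\,\partial_h,\qquad g_\beta=-\omega\,\partial_\omega+\omega\,(1-\beta'(\omega))\,\partial_h .
$$
The cost and the fields are multiplied by a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]\times[-2,2]$ and compactly supported in the region. So the data are $C^\infty$ and satisfy Assumption \ref{A}. The data involve only $\beta'$, whereas feasibility depends on $\beta$ itself.

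\begin{lemma}\label{feas}
The feasible controls of $(P_\beta)$ are those whose measure is concentrated at $t=0$ and has a mass $m\ge0$ with $\beta(e^{-m})=0$.
\end{lemma}

\begin{proof}
Differentiation shows that the trajectory is
$$
\omega(s)=e^{-\phi(s)},\qquad h(s)=\theta(s)-1+\int_0^s\omega\dot\theta\,d\sigma-\omega(s)+\beta(\omega(s)),
$$
which stays where the cutoff equals $1$. In particular,
$$
h(1)=\int_0^1(\omega(s)-\omega(1))\dot\theta(s)\,ds+\beta(\omega(1)).
$$
Both terms are nonnegative, so feasibility makes both vanish. The first vanishes exactly when all the mass is at $t=0$.

Conversely, for a control as in the statement, $h=-1-\omega+\beta(\omega)\le0$ during the jump, and $h=(\theta-1)(1+\omega)\le0$ after it.
\end{proof}

Let $\mathcal B_0$ consist of the $\beta\in\mathcal B$ with no zero in $(0,1)$. Let $\mathcal B_1$ consist of those with exactly one zero in $(0,1)$, located in $(0,1/3]$. In both cases $(P_\beta)$ has a unique solution. For $\beta\in\mathcal B_0$ it is $\mu=0$, and $V=1$. For $\beta\in\mathcal B_1$ it is an atom of mass at least $\log3$, and $V=0$.

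\begin{theorem}\label{plane}
For every approximation scheme $\{a_N\}$ on the problems $(P_\beta)$ there is $\beta\in\mathcal B_0\cup\mathcal B_1$ such that the optimal value $V$ of $(P_\beta)$ satisfies
$$
\Big|\liminf_{N\to\infty}a_N(P_\beta)-V\Big|\ge\frac12 .
$$
Consequently, a scheme that converges to the optimal value of every problem in $\R^n$ satisfying Assumption \ref{A} exists if and only if $n=1$.
\end{theorem}

\begin{proof}
If some $\beta\in\mathcal B_1$ has $\liminf a_N(P_\beta)\ge1/2$, we are done. So suppose that
\begin{equation}\label{often}
\mbox{for every }\beta\in\mathcal B_1,\quad a_N(P_\beta)<1/2\mbox{ for infinitely many }N.
\end{equation}
We construct an element of $\mathcal B_0$ with the same property.

For $\beta\in\mathcal B$, a finite set $S\subset(0,1)$, an integer $k$ and $\varepsilon>0$, define the {\bf cell} with centre $\beta$ as
$$
\{\tilde\beta\in\mathcal B:\ \|\tilde\beta-\beta\|_{C^k}\le\varepsilon,\ \ \tilde\beta'-\beta'\mbox{ is flat on }S\}.
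$$
Cells are closed in the $C^\infty$ topology. Call $\tilde\beta$ an inner element if the inequality is strict. An inner element is the centre of a cell contained in the given one. Two cells with the same centre contain a third one with that centre.

The $C^k$ norm of $g_{\tilde\beta}-g_\beta$ is at most $C_k\|\tilde\beta-\beta\|_{C^{k+1}}$. This difference is flat at every point whose angle lies in $S$ or outside $(0,1)$, and it vanishes outside the support of the cutoff. By Definition \ref{scheme}, if $a_N(P_\beta)<1/2$, then the same inequality holds on some cell with centre $\beta$.

We build cells $\mathcal O_0\supset\mathcal O_1\supset\cdots$ with centres $\beta_j\in\mathcal B_0$, and integers $N_1<N_2<\cdots$, such that for $j\ge1$:
\begin{itemize}
\item[i)] $a_{N_j}<1/2$ on $\mathcal O_j$;
\item[ii)] every element of $\mathcal O_j$ is positive on $[2^{-j},1-2^{-j}]$;
\item[iii)] $\mathcal O_j$ has parameters $k\ge j$ and $\varepsilon\le2^{-j}$.
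\end{itemize}
For $\mathcal O_0$ take a centre $\beta_0\in\mathcal B_0$ with $\beta_0\le1/4$, and $S=\emptyset$, $k=0$, $\varepsilon=1/4$. Its elements are at most $1/2$. Suppose that $\mathcal O_j$ has been built.

First we create a zero. Fix a smooth $\chi:\R\to[0,1]$, supported in $[1/2,2]$, which takes the value $1$ exactly at $1$. For small $\omega_0>0$ put
$$
\tilde\beta(\omega):=\beta_j(\omega)\big(1-\chi(\omega/\omega_0)\big).
$$
Then $\tilde\beta\in\mathcal B_1$. Since $\beta_j$ is flat at $0$, we have $\tilde\beta\to\beta_j$ in every $C^k$ norm as $\omega_0\to0$. For small $\omega_0$, the interval $[\omega_0/2,2\omega_0]$ also misses the finite set of $\mathcal O_j$. So we can choose $\omega_0$ such that $\tilde\beta$ is an inner element of $\mathcal O_j$. By \eqref{often}, there are an index $N_{j+1}$, larger than the previous ones, and a cell $\tilde{\mathcal O}\subset\mathcal O_j$ with centre $\tilde\beta$ on which $a_{N_{j+1}}<1/2$.

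Next we remove the zero. Take a smooth $\gamma\ge0$ with compact support in $(0,1)$, equal to $1$ on an open interval that contains $\omega_0$ and the finite set of $\tilde{\mathcal O}$. Its derivative is flat on that finite set. For small $t>0$, the function $\beta_{j+1}:=\tilde\beta+t\gamma$ belongs to $\mathcal B_0$ and is an inner element of $\tilde{\mathcal O}$. A small enough cell $\mathcal O_{j+1}\subset\tilde{\mathcal O}$ with this centre satisfies i)--iii).

By iii), the centres converge in $C^\infty$ to a function $\beta$, which belongs to every $\mathcal O_j$. By ii), $\beta\in\mathcal B_0$, so $V=1$. By i), $\liminf a_N(P_\beta)\le1/2$.

For $n>2$, add coordinates that remain equal to zero. For $n=1$, Theorem \ref{one} gives a convergent scheme.
\end{proof}

\begin{obs}
The accumulation point in Theorem \ref{adapt} c) cannot be turned into a limit either. Suppose that measures $\mu_N$ are computed from finitely many evaluations, and apply Theorem \ref{plane} to $a_N=\max\{0,1-\|\mu_N\|\}$. On some $(P_\beta)$, even the total masses $\|\mu_N\|$ fail to converge to the mass of the unique solution.
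\end{obs}

\section{Bilinear Problems with Rational Data}\label{s7}

In Theorem \ref{plane} the problem depends on the scheme. We now construct one problem, given by finitely many rational numbers, on which all algorithms fail. A sequence of rationals is {\bf computable} if some Turing machine prints its terms.

We call $(P)$ {\bf rational bilinear} if it has no ordinary control, $K=\R^q_+$, $T=1$, $\mathcal C=\{\xi^0\}$ and
$$
dx=A_0x\,dt+\sum_{i=1}^qA_ix\,d\Omega^i,\qquad f^0=\langle c,x(T)\rangle ,
$$
where $A_0,\dots,A_q$, $\xi^0$, $c$ and $L$ are rational. Such problems satisfy Assumption \ref{A}.

\subsection{Sequences Defined by Local Rules}

Let $\mathcal A$ be a finite set, $b_*\in\mathcal A$ and $\mathcal R\subset\mathcal A^4$. A sequence $\{b_j\}_{j\ge1}$ is {\bf admissible} if
$$
b_1=b_*\quad\mbox{and}\quad(b_j,b_{j+1},b_{2j},b_{2j+1})\in\mathcal R\quad\mbox{for all }j\ge1 .
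$$

\begin{lemma}\label{code}
Let $\mathcal F$ be a computably enumerable set of nonempty words over a finite alphabet $\Sigma$. There are $\mathcal A$, $b_*$, $\mathcal R$ and a map $\pi:\mathcal A\to\Sigma$ with the following property. A sequence $\{\sigma_j\}_{j\ge1}$ has no prefix in $\mathcal F$ if and only if there is an admissible sequence with $\sigma_j=\pi(b_{2j+1})$ for all $j$.
\end{lemma}

\begin{proof}
For $k\ge0$, row $k$ is the set of positions $2^k\le j<2^{k+1}$. The positions $2j$ and $2j+1$ fill row $k+1$ as $j$ runs through row $k$. Each letter of $\mathcal A$ has four tracks.

Track 1 marks the ends of the rows. Position $1$ is marked first and last. The mark first passes from $j$ to $2j$, the mark last passes from $j$ to $2j+1$, and no other marks occur.

Track 2 holds a letter $c_j\in\Sigma$, and $\pi$ reads this track. The letter $c_1$ is fixed, $c_{2j}=c_j$, and $c_{2j+1}=:\sigma_j$ is free. Let $C_k$ be the word formed by tracks 1 and 2 on row $k$. For $1\le j<2^k$, it displays $\sigma_j$ at the unique position of the form $(2j+1)2^i$ in that row.

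Fix a machine that enumerates $\mathcal F$. Let $\mathcal M$ be a deterministic machine that, on input $C_k$, runs $k$ steps of this enumeration. It rejects if it finds a word $\sigma_1\cdots\sigma_j$ with $j\le k$, and it accepts otherwise. This needs $O(k+1)$ work cells. After enlarging its tape alphabet, we may suppose that $\mathcal M$ has one tape and never leaves the $2^k$ cells of its input.

Track 3 holds on each row a configuration of $\mathcal M$, possibly interspersed with a padding symbol. Row $0$ holds the initial configuration on $C_0$. The next rows obey these rules.
\begin{itemize}
\item If the configuration on row $k$ is not halting, row $k+1$ holds its successor. The tape cell stored at $j$ moves to $2j$, and all other positions are padding.
\item If it is accepting, row $k+1$ holds the initial configuration on $C_{k+1}$, without padding.
\item Rejecting configurations are forbidden.
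\end{itemize}
One step of $\mathcal M$ changes only the cell under the head and its neighbours. So these rules can be checked by a deterministic finite automaton that reads tracks 1--3 at the positions $(j,2j,2j+1)$, as $j$ runs through row $k$.

Track 4 holds the state of this automaton before it reads position $j$. We require the initial state at the first position of a row, the correct transition from $j$ to $j+1$ inside a row, and acceptance after the last position.

The letter at position $1$ is fixed, and all other requirements are conditions on the letters at $j$, $j+1$, $2j$ and $2j+1$. Given $\sigma$, they can be met exactly when $\mathcal M$ never rejects. This is the case if $\sigma$ has no prefix in $\mathcal F$. Conversely, if $\mathcal M$ never rejects, then it accepts $C_k$ for arbitrarily large $k$, because each run halts. So no prefix of $\sigma$ lies in $\mathcal F$.
\end{proof}

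\subsection{Impulsive Controls Defined by Moments}

For a control with $T=1$, let $\phi^1$ and $\mu^1$ be the first components of $\phi$ and $\mu$, and put
$$
D(s):=\int_0^s2(\theta-\phi^1)\,\dot\theta\,d\sigma .
$$
A {\bf moment} is a function of the control of the form
\begin{equation}\label{mom}
\int_0^1\big(Q_0(\theta,\phi^1,D)\,\dot\theta+Q_1(\theta,\phi^1,D)\,\dot\phi^1\big)\,ds,
\end{equation}
where $Q_0$ and $Q_1$ are polynomials with rational coefficients. Moments depend only on $\mu^1$. They form a vector space over $\mathbb Q$ that contains $D(1)$ and the rational constants.

We use the following fact several times. Suppose $t_j>0$ and $t_{j+1}\le\kappa t_j$ with $\kappa<1/2$. Then
\begin{equation}\label{digits}
\sum_j\epsilon_jt_j=0\ \mbox{ with }\epsilon_j\in\{-1,0,1\}\quad\Longrightarrow\quad\epsilon_j=0\mbox{ for all }j,
\end{equation}
because a first nonzero term would outweigh all later ones.

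\begin{lemma}\label{stair}
Let $\mathcal A$, $b_*$ and $\mathcal R\ne\emptyset$ be given. There are rationals $z\in(0,1/2)$, $\zeta\in[1/2,1)$ and $t_*<1$, a finite set $\mathcal W$ of moments, and moments $F_b$, $\tilde F_b$ for $b\in\mathcal A$, with the following properties.\\
a) If all moments in $\mathcal W$ vanish at a control, then there is an admissible sequence such that
\begin{equation}\label{read}
F_b=\sum_{j\geq1:\,b_{2j+1}=b}z^j,\qquad\tilde F_b=\sum_{j\geq1:\,b_{2j+1}=b}\zeta^j\qquad(b\in\mathcal A).
\end{equation}
b) For every admissible sequence there is a measure $\mu^1$ of mass $1$, supported in $[0,t_*]$, for which all moments in $\mathcal W$ vanish and \eqref{read} holds.
\end{lemma}

\begin{proof}
Put $k_0:=4|\mathcal R|+1$, $\rho:=1-1/(2k_0)$ and $\zeta:=\rho^{k_0}$. By Bernoulli's inequality, $\zeta\ge1/2$. Choose distinct rationals $\lambda_w\in(\sqrt\rho,1)$ for $w\in\mathcal R$, and put $\lambda'_w:=\rho/\lambda_w\in(\rho,\sqrt\rho)$. Let $\Lambda$ be the set of these $2|\mathcal R|$ numbers. Choose $k_1\ge k_0$ with $(\max\Lambda)^{k_1}<1/2$, and put $z:=\rho^{k_1}$ and $t_*:=(1+\max\Lambda)/2$. The set $\mathcal W$ consists of the differences of the two sides of equations \eqref{e1}, \eqref{e2}, \eqref{e3}, \eqref{e4} and \eqref{e5} below.

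a) {\it Step 1: the shape of the control.} We impose
\begin{equation}\label{e1}
\int_0^1\big(D-(\theta-\phi^1)^2\big)^2\dot\theta\,ds=0,\qquad D(1)=0 .
\end{equation}
Let $\psi(t):=\mu^1([0,t])$. The function $D$ depends on $s$ only through $t=\theta(s)$. As a function of $t$ it is Lipschitz, it vanishes at $0$ and $1$, and it satisfies $D'=2(t-\psi)$ and $D=(t-\psi)^2$ a.e. In particular $D\ge0$.

Let $I=(h,h')$ be a component of $\{t:D(t)>0\}$, with midpoint $t_I$ and length $2\ell_I$. On $I$, the function $(t-\psi)/\sqrt D$ is right continuous and has left limits. It equals $\pm1$ a.e., hence everywhere. So it has finitely many jumps on each compact subinterval. All of them are downward, because $\psi$ is nondecreasing. This function is the derivative a.e.\ of $\sqrt D$, which vanishes at both ends of $I$. It is therefore $1$ before $t_I$ and $-1$ after $t_I$.

It follows that $\psi=h$ on $(h,t_I)$, $\psi=h'$ on $(t_I,h')$ and $D(t_I)=\ell_I^2$. Thus $\mu^1$ restricted to $I$ is a single atom of mass $2\ell_I$ at $t_I$. For every rational polynomial $Q$ we obtain the moment
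$$
M[Q]:=\frac12\int_0^1D\,Q(\theta,D)\,\dot\phi^1ds=\sum_I\ell_I^3\,Q(t_I,\ell_I^2).
$$

{\it Step 2: the ratios.} Put $c_\lambda:=(1-\lambda)/(1+\lambda)$ and impose
\begin{equation}\label{e2}
M\Big[\prod_{\lambda\in\Lambda}(D-c_\lambda^2\theta^2)^2\Big]=0 .
\end{equation}
Each component then has $\ell_I=c_\lambda t_I$ for some $\lambda\in\Lambda$. Equivalently, $h=\lambda h'$, and we call $\lambda$ its ratio. For $k\ge k_0$, let $X_{\lambda,k}$ be the sum of $(h')^k$ over the components of ratio $\lambda$. Since $k_0=2|\Lambda|+1$ and $h'=(1+c_\lambda)t_I$,
$$
X_{\lambda,k}=\frac{(1+c_\lambda)^k}{c_\lambda^3}\,M\Big[\theta^{k-k_0}\prod_{\nu\in\Lambda\setminus\{\lambda\}}\frac{D-c_\nu^2\theta^2}{c_\lambda^2-c_\nu^2}\Big].
$$
From now on $X_{\lambda,k}$ denotes the moment on the right. We impose
\begin{equation}\label{e3}
\sum_{\lambda\in\Lambda}(1-\lambda^{k_0})X_{\lambda,k_0}=1 .
\end{equation}
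The left side is the integral of $k_0t^{k_0-1}$ over $\{D>0\}$. So the components fill $(0,1)$ up to a null set. Only finitely many of them meet any interval $[\varepsilon,1]$, since each such component has length at least $(1-\max\Lambda)\varepsilon$. Hence the components are $I_i=(h_i,h_{i-1})$, $i\ge1$, where $1=h_0>h_1>\cdots\to0$.

{\it Step 3: the pairs.} We impose
\begin{equation}\label{e4}
X_{\lambda'_w,k_1}=\lambda_w^{k_1}X_{\lambda_w,k_1}\qquad(w\in\mathcal R).
\end{equation}
The left side is the sum of $h_i^{k_1}$ over those $i\ge0$ for which $I_{i+1}$ has ratio $\lambda'_w$. The right side is the same sum over those $i\ge1$ for which $I_i$ has ratio $\lambda_w$. By \eqref{digits}, these two sets of indices coincide.

So $I_1$ has an unprimed ratio, each $\lambda_w$ is followed by $\lambda'_w$, and each primed ratio is followed by an unprimed one. Thus there are $w_j\in\mathcal R$ such that $I_{2j-1}$ and $I_{2j}$ have ratios $\lambda_{w_j}$ and $\lambda'_{w_j}$. Consequently $h_{2j}=\rho^j$ and
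$$
\rho^kX_{\lambda_w,k}=\sum_{j:\,w_j=w}\rho^{kj}\qquad(k\ge k_0).
$$

{\it Step 4: the local rules.} Write $w_j=(w_j^0,w_j^1,w_j^2,w_j^3)$ and let $E^i_b(x):=\sum_{j:\,w^i_j=b}x^j$. By Step 3, the values of $E^i_b$ at $z$, $z^2$ and $\zeta$ are given by moments. For each $b\in\mathcal A$ we impose
\begin{equation}\label{e5}
\begin{aligned}
E^0_b(z)&=z\,{\bf 1}_{b=b_*}+zE^1_b(z),\\
E^0_b(z)&=z\,{\bf 1}_{b=b_*}+E^2_b(z^2)+zE^3_b(z^2).
\end{aligned}
\end{equation}
Each side is a power series in $z$ with coefficients $0$ or $1$. By \eqref{digits}, these equations hold exactly when
$$
w_1^0=b_*,\qquad w_j^1=w_{j+1}^0,\qquad w_j^2=w_{2j}^0,\qquad w_j^3=w_{2j+1}^0\qquad(j\ge1).
$$
So $b_j:=w_j^0$ is admissible, and \eqref{read} holds with $F_b:=E^3_b(z)$ and $\tilde F_b:=E^3_b(\zeta)$.

b) Put $w_j:=(b_j,b_{j+1},b_{2j},b_{2j+1})$, $h_{2j}:=\rho^j$ and $h_{2j-1}:=\lambda_{w_j}\rho^{j-1}$. Let $\mu^1$ consist of an atom of mass $h_{i-1}-h_i$ at the midpoint of each $(h_i,h_{i-1})$. It has mass $1$ and is supported in $[0,t_*]$.

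For a.e.\ $t$, $\psi(t)$ is the point of $\{h_i\}$ nearest to $t$. So $D(t)=\mbox{dist}(t,\{h_i\})^2$, since both sides vanish at $0$ and have the same derivative a.e. This gives \eqref{e1}, and the components of $\{D>0\}$ are the intervals $(h_i,h_{i-1})$. The formulas in Steps 1--4 now give the other equations and \eqref{read}.
\end{proof}

\subsection{The Optimal Values}

\begin{theorem}\label{values}
There is an integer $n_0$ such that, for a real number $\alpha$, the following are equivalent:\\
a) $\alpha$ is the optimal value of a rational bilinear problem;\\
b) $\alpha$ is the upper limit of a computable sequence of rationals;\\
c) $\alpha=\inf_m\sup_l\alpha_{m,l}$ for a computable double sequence of rationals;\\
d) $\alpha$ is the optimal value of a rational bilinear problem with $n=n_0$ and $q=3$.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). Apply Theorem \ref{adapt}, with all step controls allowed and with $r_N=1+\lfloor\sqrt{\log_2N}\rfloor$. The discrete problems are semialgebraic over $\mathbb Q$. By Tarski's decision procedure \cite{Tarski}, their values can be computed and compared exactly, as real algebraic numbers or $+\infty$. Only finitely many $a_N$ are infinite, and we replace those by $0$. We round the others to rationals within $1/N$.

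b) $\Rightarrow$ c) follows from the definition of the upper limit, and d) $\Rightarrow$ a) is clear.

c) $\Rightarrow$ d). Our state will have a constant coordinate, so a rational number can be added to the cost. We may thus suppose that $\alpha\in[0,1]$. After truncation, we may also suppose that all $\alpha_{m,l}$ lie in $[0,1]$.

{\it Step 1: the forbidden words.} Let $\mathcal T_1,\mathcal T_2,\dots$ be a standard list of Turing machines. Let $\Sigma=\{0,1\}^3$, and write $\sigma_j=(\sigma^1_j,\sigma^2_j,\sigma^3_j)$. A word $\sigma_1\cdots\sigma_j$ belongs to $\mathcal F$ if there are $i,m\le j$ such that $\sigma^2_i=\sigma^3_m=1$ and $\mathcal T_i$ halts on the input $(m,\sigma^1_1\cdots\sigma^1_j)$.

This set is computably enumerable and does not depend on $\alpha$. Apply Lemma \ref{code} to it. The zero sequence has no prefix in $\mathcal F$, so $\mathcal R\ne\emptyset$ and Lemma \ref{stair} applies. Summing suitable moments $\tilde F_b$ and $F_b$, we get three moments which, whenever \eqref{read} holds and $\sigma_j=\pi(b_{2j+1})$, are equal to
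$$
\Phi_1=\sum_j\sigma^1_j\zeta^j,\qquad\Phi_2=\sum_j\sigma^2_jz^j,\qquad\Phi_3=\sum_j\sigma^3_jz^j .
$$
Now choose $i_0$ such that $\mathcal T_{i_0}$ halts on $(m,\sigma^1_1\cdots\sigma^1_j)$ exactly when there is an $l$ with
$$
\alpha_{m,l}>\sum_{i\le j}\sigma^1_i\zeta^i+\sum_{i>j}\zeta^i .
$$
The right side is rational and decreases to $\Phi_1$ as $j\to\infty$. Therefore, if $\sigma^2$ is the indicator of $\{i_0\}$, the sequence $\sigma$ has no prefix in $\mathcal F$ exactly when
\begin{equation}\label{ineq}
\Phi_1\ge\sup_l\alpha_{m,l}\qquad\mbox{for every }m\mbox{ with }\sigma^3_m=1 .
\end{equation}

{\it Step 2: a problem with terminal constraints.} Consider the minimization of $\Phi_1$ subject to
\begin{equation}\label{term}
W=0\ \ (W\in\mathcal W),\qquad\Phi_2=z^{i_0},\qquad\Phi_3=e^{-\phi^2(1)} ,
\end{equation}
where $\phi^2$ is the second component of $\phi$. We claim that its value is $\alpha$.

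Let a control satisfy \eqref{term}. By Lemmas \ref{stair} a) and \ref{code}, it yields a sequence $\sigma$ with no prefix in $\mathcal F$. By \eqref{digits}, $\sigma^2$ is the indicator of $\{i_0\}$. Since $\phi^2(1)$ is finite, $\Phi_3>0$, and so $\sigma^3_m=1$ for some $m$. Then \eqref{ineq} gives $\Phi_1\ge\alpha$.

Conversely, fix $m$. As $\zeta\ge1/2$, the greedy algorithm writes the number $\sup_l\alpha_{m,l}\in[0,1]$ as $\sum_j\sigma^1_j\zeta^j$ with digits $0$ and $1$. Let $\sigma^2$ and $\sigma^3$ be the indicators of $\{i_0\}$ and $\{m\}$. By \eqref{ineq}, $\sigma$ has no prefix in $\mathcal F$. Take $\mu^1$ from Lemmas \ref{code} and \ref{stair} b), and let $\mu^2$ be an atom at $t=0$ of mass $m\log(1/z)$. This control, which we call $\eta_m$, satisfies \eqref{term} and has cost $\sup_l\alpha_{m,l}$. The claim follows.

{\it Step 3: bilinear dynamics.} We add a third impulse channel, which will serve as a slack variable. Let $Y(s)\in\R^d$ list the following quantities:
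\begin{itemize}
\item all monomials in $(\theta,\phi^1,D)$, starting with $Y_1=1$, up to the largest degree that occurs in the moments of Step 2;
\item the integrals \eqref{mom} of these moments, taken over $[0,s]$;
\item $e^{-\phi^2(s)}$ and $\phi^3(s)$.
\end{itemize}
Since $\dot D=2(\theta-\phi^1)\dot\theta$, differentiation does not raise the degree of a monomial. Hence
$$
\dot Y=B_0Y\dot\theta+\sum_{i=1}^3B_iY\dot\phi^i
$$
with rational matrices $B_i$ and a rational vector $Y(0)$. The cost is a rational linear form in $Y(1)$, and \eqref{term} reads $UY(1)=0$ for a rational matrix $U$.

Along the controls $\eta_m$, the quantities $\theta$, $\phi^1$, $D$ and $e^{-\phi^2}$ lie in $[0,1]$. So there is an integer $R$, independent of $m$, with $|Y|^2-(\phi^3)^2\le R$. We complete $\eta_m$ by an atom of $\mu^3$ at $t=0$, chosen so that $|Y(1)|^2=R$. Then $|Y|^2\le2R$ along every $\eta_m$.

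{\it Step 4: the ball.} For a rational $H>0$ to be chosen, define the state
$$
x:=\big(YY^\top-R\,\mathrm{Id},\ \ 1,\ \ H\theta,\ \ UY\big).
$$
The matrix $Z=YY^\top$ satisfies a rational bilinear system, with $Z_{11}=1$ and first column $Y$. The state $x$ is the image of $Z$ under a rational linear map whose first two blocks are $Z-RZ_{11}\mathrm{Id}$ and $Z_{11}$. This map is injective, so it has a rational left inverse. Hence $x$ also satisfies a rational bilinear system, and the cost is a rational linear form in its final value. The dimension $n_0$ of $x$ does not depend on $\alpha$.

Expanding the squares gives
$$
|x|^2=\mathcal E+H^2\theta^2+c_0,\qquad\mathcal E:=(|Y|^2-R)^2+|UY|^2,\qquad c_0:=(d-1)R^2+1 .
$$
Along $\eta_m$, the function $\mathcal E$ is bounded uniformly in $m$ and vanishes at the end. For $\theta>t_*$ there are no impulses, so there $\mathcal E$ is a Lipschitz function of $\theta$, again uniformly in $m$. Thus $\mathcal E\le C_1(1-\theta^2)$ along all the $\eta_m$, for one constant $C_1$.

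Choose a large integer $\nu$ such that $H:=(\nu-c_0/\nu)/2$ is positive and $H^2\ge C_1$. Put $L:=(\nu+c_0/\nu)/2$, so that $L^2=H^2+c_0$. Every $\eta_m$ then satisfies $|x|\le L$ on $[0,1]$. Conversely, for any control, $|x|\le L$ at $s=1$ forces $\mathcal E=0$ there, and so forces \eqref{term}. By Step 2, the optimal value is $\alpha$.
\end{proof}

\begin{theorem}\label{single}
There is a rational bilinear problem with three impulse channels whose optimal value is finite and is not the limit of any computable sequence of rationals.
\end{theorem}

\begin{proof}
We recall a standard number of the required kind, see \cite{ZW}. Let $\mathrm{Inf}$ be the set of $i$ such that $\mathcal T_i$ halts on infinitely many inputs, and let $\alpha:=\sum_{i\in\mathrm{Inf}}4^{-i}$. Let $\alpha_{m,l}$ be the sum of $4^{-i}$ over those $i\le l$ for which $\mathcal T_i$ halts within $l$ steps on at least $m$ of the first $l$ inputs. Then $\alpha=\inf_m\sup_l\alpha_{m,l}$. By Theorem \ref{values}, $\alpha$ is the optimal value of a problem as in the statement.

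Suppose that a computable sequence of rationals converges to $\alpha$. Two sums of distinct powers $4^{-i}$ whose digits first differ at place $i$ are at least $\frac23\,4^{-i}$ apart. Replace the $N$-th term by a nearest sum of distinct powers $4^{-i}$ with $i\le N$. Each digit of these sums is eventually the corresponding digit of $\alpha$. So the indicator of $\mathrm{Inf}$ is the pointwise limit of a computable sequence of functions.

By Shoenfield's Limit Lemma, a set with this property is decidable relative to the halting problem. But $\mathrm{Inf}$ is $\Pi^0_2$-complete, and hence is not decidable relative to the halting problem. Both facts are in \cite{Soare}.
\end{proof}

\begin{obs}
The infimum in Theorem \ref{single} is not attained. This is unavoidable: if it were attained, then $V=V(r)$ for some integer $r$, and the computable numbers $V_N(r)$ would converge to $V$. Theorem \ref{plane} is the corresponding obstruction for problems that have a solution.
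\end{obs}

\section{Conclusions}\label{s8}

For the problem of \cite{PSS} without controllability, refining the mesh and enlarging the impulse budget are two limits that cannot in general be merged. They can be merged in dimension one. They can also be merged for all but countably many radii $L$, with a budget of order $o(\log N)$, and this order cannot be increased for Euler's method. For the remaining problems the optimal value is still the upper limit of an adaptive Euler scheme. Theorems \ref{plane} and \ref{values} show that this is the most one can obtain, both for smooth planar data and for rational bilinear data.

We do not know whether Theorem \ref{plane} has an analogue for analytic planar data, or whether one impulse channel is enough in Theorem \ref{single}.

\end{document}
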